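\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\cL}{\mathcal L}
\newcommand{\ii}{\mathrm i}
\newcommand{\ep}{\varepsilon}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\sinc}{\operatorname{sinc}}

\begin{document}
\title[Noise amplification with random illumination]{Optimal Noise Amplification in Superresolution with Random Illumination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines the worst-case noise amplification in imaging $s$ complex point objects with $p$ known illuminations, in the Born and paraxial approximations. The objects lie on a planar grid of $N$ points that is $F$ times finer than the Rayleigh length. Let $p$ stay a fixed factor away from $F$ and $F^2$, and let $Cp\le s\le\sqrt N$. We show that for any illuminations and sensors the logarithm of the amplification is at least a constant times
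\[
\frac sp\log_+\frac Fp+\sqrt{\frac sp}\,\log_+\frac{F^2}{p},
\]
minus $\log s$. For $p\ge5$, random phase illuminations with $O((s/p)\log N)$ random sensors attain this order, up to an additive $O(\log^2N)$. Thus there are two sharp thresholds, $p=F$ and $p=F^2$. Between them the optimal amplification is exponential in $\sqrt s$, while Cartesian illumination schemes remain exponential in $s$. In dimension $d$ there are $d$ thresholds. The bounds also govern the signal-to-noise ratio needed for exact localization. The upper bounds make no claim of computational efficiency.
\end{abstract}
\maketitle

\section{Introduction}

An imaging system with wavelength $\lambda$, aperture $A$ and range $z_0$ has the Rayleigh length $\ell_R=\lambda z_0/A$. For objects on a grid of spacing $\ell$, the ratio $F=\ell_R/\ell$ is called the superresolution factor. When $F>1$, the main question is how much noise a reconstruction can tolerate.

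The data have the form
\begin{equation}\label{data}
Y=\Phi X+E,\qquad \|E\|_2\le\ep,
\end{equation}
where $X\in\C^N$ is $s$-sparse, i.e.\ has at most $s$ nonzero entries. We measure the noise amplification by
\[
\kappa_s=\sup\left\{\|X\|_2/\|\Phi X\|_2:\ X\ne0\text{ is $s$-sparse}\right\}.
\]
Building on the work of Donoho \cite{Do}, Demanet and Nguyen \cite{DN} proved the following.

\begin{proposition}\label{pDN}
The minimax $\ell^2$ error for $s$-sparse objects in \eqref{data} lies between $\kappa_{2s}\ep/2$ and $2\kappa_{2s}\ep$. For a one-dimensional grid, one uniform illumination, data on the whole aperture and large $F$, the amplification $\kappa_s$ lies between constant multiples of $(cF)^{s-1}$ and $(CF)^{s-1}$.
\end{proposition}

For refinements see \cite{LL,BG}. In higher dimensions the conditioning depends on the shape of the support \cite{KN,Li,DB}, but collinear objects keep the worst case exponential in $s$.

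Fannjiang \cite{Fa} proposed to overcome this obstacle with $p$ random phase illuminations and $n$ sensors. For $p$ and $N$ large enough, his Theorem 2 shows that the Lasso exactly localizes on the order of $np/\log N$ \emph{randomly drawn} objects, even when $F>1$. For \emph{arbitrary} objects and $F>1$, his Theorem 3 reaches a sparsity of order $\sqrt p$, up to a logarithm. This leads him to a pixel size of order $p^{-1/4}$ for extended objects. A stronger uniform guarantee for a closely related model is due to Bahmani and Romberg \cite{BR}.

\begin{proposition}\label{pBR}
Let a real matrix $G$ with $N$ unit columns act on the object after each of $p$ independent random sign masks, and scale the data by $p^{-1/2}$. If $p\ge C\|G\|^2\log N$ or $p\ge Cs\log N$, then $\kappa_s\le2$ with high probability.
\end{proposition}

For a densely sampled square aperture, $\|G\|^2$ is of order $F^2$. Hence Proposition \ref{pDN} concerns one illumination, and Proposition \ref{pBR} concerns so many that the problem is well conditioned. Other results on multiple illumination do not fill the gap. The estimate in \cite{LY} involves a smallest singular value of the $p\times s$ illumination matrix, which vanishes when $s>p$. The theory in \cite{LA} expresses the resolution through the bandwidth of the patterns rather than their number.

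The purpose of this paper is to find the best possible $\kappa_s$ in the range between these two propositions. We prove a lower bound for all illuminations and sensors, and we show that the random set-up of \cite{Fa} attains it. For fixed $F$ and $p\ge5$ and large $s\le\sqrt N$, with $n\ge C(s/p)\log N$ and $nN$ polynomial in $s$, the outcome on a planar grid is
\begin{equation}\label{three}
\log\kappa_s\asymp s\ \ (p<F),\qquad
\log\kappa_s\asymp\sqrt s\ \ (F<p<F^2),\qquad
\log\kappa_s=O(\log^2s)\ \ (p>F^2).
\end{equation}
The full statements are uniform in $s,p,F$ away from the thresholds, and they hold in every dimension.

The threshold $F^2$ is the one suggested by counting degrees of freedom \cite{Lu}. The threshold $F$ and the regime above it appear to be new. Already $F$ illuminations resolve a row of pixels, and the worst support then changes from a row to a square. The main work is to show that no other support is substantially worse. This fails for illuminations arranged as a Cartesian product, which have no intermediate regime (Remark \ref{cart}).

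Several of our tools are known. The lower bound rests on the exponential decay of prolate eigenvalues \cite{Sl}, which we obtain from a rapidly convergent sampling series as in \cite{HT}. The upper bound uses Lagrange-type interpolants as in \cite{LL,KN,Li}, a slicing argument reminiscent of \cite{CM}, and the combination of nets with small-ball estimates familiar from \cite{RV}. The passage from one illumination to $p$ can be viewed as a quantitative version of matroid partition \cite{Ed}.

Section \ref{model} sets up the model. Section \ref{main} states the main results and derives them from four lemmas. Section \ref{ext} treats extended objects. The lemmas are proved in Sections \ref{s1}--\ref{s4}, and Section \ref{concl} concludes.

\section{Point scatterers and the sensing matrix}\label{model}

Let $\cL=\{1,\dots,M\}^d$, $N=M^d$, $F\ge1$ and $Q=[0,1/F]^d$. Write
\[
\chi(x)=e^{2\pi\ii x},\qquad \hat z(\xi)=\sum_jz_j\chi(j\cdot\xi).
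\]
The sensors are points $\xi_1,\dots,\xi_n\in Q$. The illuminations are vectors $u_1,\dots,u_p\in\C^{\cL}$ with entries of modulus at most one. With entrywise products, we set
\begin{equation}\label{Phi}
G=n^{-1/2}\big[\chi(j\cdot\xi_l)\big]_{l\le n,\ j\in\cL},\qquad
\Phi X=p^{-1/2}\big(G(u_1X),\dots,G(u_pX)\big).
\end{equation}

For $d=2$ this is the model of \cite{Fa}. There, a scatterer at $\ell j$ contributes its illuminated amplitude times $\exp(\ii\pi|\ell j-\mathbf a_l|^2/\lambda z_0)$ to a sensor at $\mathbf a_l\in[0,A]^2$. Expand the square and put $\xi_l=\ell\mathbf a_l/\lambda z_0$. This gives \eqref{Phi}, up to conjugation and unimodular row and column factors, none of which affects $\kappa_s$.

In the \emph{random set-up}, the entries of the illuminations are uniform on the unit circle, the sensors are uniform in $Q$, and all are independent. In \cite{Fa} the sensors are drawn from a fine lattice in the aperture. Our lower bound covers any placement, while our upper bound uses the continuous distribution.

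Fix $\alpha\in(0,1]$. Constants $c,C,C_0,\dots$ are positive and depend only on $d$ and $\alpha$, unless stated otherwise. We write $G_T$ for the columns of $G$ indexed by $T$, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values.

\section{Main results for point objects}\label{main}

With $\log_+=\max\{\log,0\}$, define
\[
\Psi(s)=\sum_{i=1}^d\Big(\frac sp\Big)^{1/i}\log_+\frac{F^i}{p}.
\]
We say that $p$ is \emph{non-critical} if
\begin{equation}\label{gap}
|\log(p/F^i)|\ge\alpha,\qquad i=1,\dots,d.
\end{equation}
In that case $D$ denotes the number of $i\in\{1,\dots,d\}$ with $F^i<p$.

Our first result limits what any design can achieve.

\begin{theorem}\label{lower}
Let the illuminations and sensors be arbitrary. If $1\le i\le d$, $p\le e^{-\alpha}F^i$ and $C_0p\le s\le M^i$, then
\begin{equation}\label{low}
\log\kappa_s\ge c\Big(\frac sp\Big)^{1/i}\log\frac{F^i}{p}-\log s,
\end{equation}
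as witnessed by an object supported on an $i$-dimensional cube of grid points. In particular, if $p$ is non-critical, $D<d$ and $C_0p\le s\le M^{D+1}$, then
\[
\log\kappa_s\ge c\Psi(s)-\log s.
\]
\end{theorem}

\begin{remark}
Let $d=2$ and $p\le e^{-\alpha}F^2$. By \eqref{low}, a polynomial bound $\kappa_s\le N^{O(1)}$ forces $s=O(p\log^2N)$, however many sensors are used. So in this range the sparsity $np/\log N$ of \cite[Theorem 2]{Fa} does not extend from random to arbitrary complex objects once $n\gg\log^3N$.
\end{remark}

\begin{proof}
We use the following approximation, proved in Section \ref{s1}.

\begin{lemma}\label{L1}
Let $1\le b\le e^{-\alpha/d}F$, and let $h\ge C_1b$ be an integer. There are $m<h/b$ and functions $f_\nu,g_\nu$ such that, for $x\in\{1,\dots,h\}$ and $\xi\in[0,1/F]$,
\[
\Big|\chi(x\xi)-\sum_{\nu=1}^mf_\nu(x)g_\nu(\xi)\Big|\le\delta:=\exp\Big(-c\,\frac hb\log\frac Fb\Big).
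\]
\end{lemma}

Take $b=p^{1/i}$, $h=\lfloor s^{1/i}\rfloor$ and $T=\{1,\dots,h\}^i\times\{1\}^{d-i}$. Multiplying $i$ copies of the approximation, we approximate $\chi(j\cdot\xi)$ on $T\times Q$ within $2^d\delta$ by a sum of $m^i$ terms $f(j)g(\xi)$.

Since $pm^i<h^i$, there is a nonzero $X$ supported on $T$ such that $\sum_jX_ju(j)f(j)=0$ for each of these $f$ and each illumination $u$. It follows that
\begin{equation}\label{field}
|\widehat{uX}(\xi)|\le2^d\delta\|X\|_1\le2^d\delta\sqrt s\,\|X\|_2\qquad\text{for all }\xi\in Q.
\end{equation}
The same bound then holds for $\|\Phi X\|_2$. This gives \eqref{low}, because we may assume $s\ge4^d$. For the last assertion, choose $i$ to be the index of the largest term of $\Psi(s)$.
\end{proof}

\begin{remark}
Adaptivity does not reduce the estimation error. Run an adaptive scheme on data that vanish identically, and apply \eqref{field} to the $p$ illuminations it selects. Scale $X$ so that $\|\Phi X\|_2\le\ep$. Then both $X$ and $-X$ can produce these data, and the error is at least $\|X\|_2$ for one of them.
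\end{remark}

\begin{remark}\label{cart}
Let $d=2$, and suppose the illuminations are the products $v(x)v'(y)$, where $v$ and $v'$ each range over $\sqrt p$ functions. Examples are plane waves with a square array of tilts and a spot array scanned over a square raster. On one row of the grid these illuminations span at most $\sqrt p$ dimensions. The above proof with $i=1$ and $b=\sqrt p$ therefore gives
\[
\log\kappa_s\ge c\,\frac s{\sqrt p}\log\frac{F^2}p-\log s
\qquad\text{if } p\le e^{-\alpha}F^2,\quad C_0\sqrt p\le s\le M.
\]
\end{remark}

Our second result shows that random illumination attains the bound of Theorem \ref{lower}.

\begin{theorem}\label{upper}
Let $p\ge5$ be non-critical, let $p\le s\le N$, and suppose that
\[
n\ge C\,\frac sp\log N.
\]
Then in the random set-up, with probability at least $1-1/N$,
\begin{equation}\label{up}
\log\kappa_s\le C\Big(\Psi(s)+\log(nN)\log\frac{2s}p\Big).
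\end{equation}
\end{theorem}

\begin{remark}
Under the hypotheses of both theorems, $\log\kappa_s\asymp\Psi(s)$ as soon as $\Psi(s)\ge C\log(nN)\log(2s/p)$. No design then improves $\log\kappa_s$ by more than a constant factor. Fixing $F$ and $p$ and choosing $\alpha$ small gives \eqref{three}. In dimension $d$ it gives $\log\kappa_s\asymp s^{1/(D+1)}$ for $F^D<p<F^{D+1}$, $D<d$, under the same growth conditions with $s\le M$.
\end{remark}

\begin{proof}
Put
\[
\eta=\frac{\alpha}{100d},\qquad a_0=(1-3\eta)p,\qquad a=(1-\eta)p,\qquad Q_0=\Big[\frac\eta F,\frac{1-\eta}F\Big]^d,
\]
and define the nondecreasing function
\[
t(k)=\Psi(\max\{k,p\})+\log(nN).
\]
We need three lemmas, each under the hypotheses of the theorem. The first says that a single illumination can resolve slightly more than a fraction $1/p$ of any support.

\begin{lemma}\label{L2}
Every $T\subset\cL$ with $|T|=k\ge1$ contains a set $S$ of $\lceil k/a_0\rceil$ points such that
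\[
\|z\|_\infty\le e^{Ct(k)}\sup_{Q_0}|\hat z|\qquad\text{for all }z\in\C^S.
\]
\end{lemma}

The second transfers this from the whole aperture to the sensors.

\begin{lemma}\label{L3}
With probability at least $1-1/(3N)$,
\begin{equation}\label{hall}
\sigma_{\lceil|T|/a\rceil}(G_T)\ge e^{-Ct(|T|)}\qquad\text{for all }T\subset\cL,\ 1\le|T|\le s.
\end{equation}
\end{lemma}

The third is a small-ball estimate for one random illumination $u$.

\begin{lemma}\label{L4}
Fix $G$ satisfying \eqref{hall}, and let $H(y)=\E\exp(-\|G(uy)\|_2^2)$. If $y$ has $k$ nonzero entries, $1\le k\le s$, then
\[
H(y)\le\prod_{j\in\supp y}\big(e^{Ct(k)}|y_j|^{-2}\big)^{1/a}
\qquad\text{and}\qquad H(y)\le C\|y\|_\infty^{-1/2}.
\]
\end{lemma}

These lemmas are proved in Sections \ref{s2}, \ref{s3} and \ref{s4}. Fix sensors for which \eqref{hall} holds. By Markov's inequality and the independence of the illuminations, every $z$ satisfies
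\begin{equation}\label{markov}
\Pb\{\|\Phi z\|_2\le2N\}\le e\,H\big(z/(2N\sqrt p)\big)^p.
\end{equation}

We apply this to vectors $z$ of Gaussian integers with $k$ nonzero entries, $1\le k\le s$. Products over $j$ run over $\supp z$, where $|z_j|\ge1$. For a large constant $\Gamma$, call $z$ \emph{large} if at least one of the following holds:
\[
\text{(I)}\quad\prod_j|z_j|\ge e^{\Gamma kt(k)};\qquad\qquad
\text{(II)}\quad k\le p/12\ \text{ and }\ \|z\|_\infty\ge N^\Gamma.
\]

In case (I) we use the first bound of Lemma \ref{L4}. Since $1+\eta\le p/a\le2$, $p\le N$ and $t(k)\ge\log N$, the probability in \eqref{markov} is at most
\[
e^{Ckt(k)}\prod_j|z_j|^{-2-2\eta}\le e^{(C-\eta\Gamma)kt(k)}\prod_j|z_j|^{-2-\eta}.
\]
The sum of $|w|^{-2-\eta}$ over nonzero Gaussian integers $w$ is finite, and there are at most $N^k$ supports of size $k$. The total probability in case (I) is therefore at most $\sum_{k\ge1}(CN^{1+C-\eta\Gamma})^k$.

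In case (II) the second bound of Lemma \ref{L4} gives
\[
N^{Cp}\|z\|_\infty^{-p/2}\le N^{Cp-\Gamma p/4}\prod_j|z_j|^{-3}.
\]
The total probability in this case is at most $N^{Cp-\Gamma p/4}\sum_{k\le p/12}(CN)^k$.

For $\Gamma$ large, both totals are below $1/(3N)$. Thus, with overall probability at least $1-1/N$,
\begin{equation}\label{event}
\|\Phi z\|_2>2N\qquad\text{for every large }z.
\end{equation}

The rest of the proof is deterministic. Let $k_\nu=2^\nu p/12$, and let $\nu_*$ be the first index with $k_{\nu_*}\ge s$. Define
\[
v_0=\Gamma\log N+1,\qquad v_{\nu+1}=v_\nu+2\Gamma t(k_{\nu+1})+1,\qquad U=v_{\nu_*}.
\]
Suppose that $X$ is $s$-sparse, $\|X\|_\infty=1$ and $\|\Phi X\|_2\le e^{-U}$. For $\nu\le\nu_*$ let
\[
T_\nu=\{j:|X_j|\ge e^{-v_\nu}\}.
\]
Obtain $z^\nu$ from $e^{v_\nu}X$ by rounding to a nearest Gaussian integer on $T_\nu$ and setting the other entries to zero. Then $\supp z^\nu=T_\nu$. The columns of $\Phi$ have unit norm, so
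\[
\|\Phi z^\nu\|_2\le1+\|z^\nu-e^{v_\nu}X\|_1\le1+s\le2N.
\]
By \eqref{event}, no $z^\nu$ is large.

We claim that $|T_\nu|>k_\nu$ for all $\nu\le\nu_*$. For $\nu=0$ this holds because $\|z^0\|_\infty\ge N^\Gamma$ and (II) fails. Suppose it holds for $\nu$, but $|T_{\nu+1}|\le k_{\nu+1}=2k_\nu$. Then more than half of the nonzero entries of $z^{\nu+1}$ lie in $T_\nu$, and those have modulus at least $e^{2\Gamma t(k_{\nu+1})}$. Hence $z^{\nu+1}$ satisfies (I), which is impossible. This proves the claim.

For $\nu=\nu_*$ the claim contradicts the sparsity of $X$. So no such $X$ exists, and $\kappa_s\le\sqrt s\,e^U$.

Finally, $\nu_*\le C\log(2s/p)$, and $\Psi(k)\le2(k/s)^{1/d}\Psi(s)$ for $k\le2s$. Only four of the $k_\nu$ are smaller than $p$. Summing a geometric series, we find that $U$ is bounded by the right-hand side of \eqref{up}.
\end{proof}

We now return to exact localization. Write $X_{\min}=\min_{j\in\supp X}|X_j|$, with $X_{\min}=\infty$ for $X=0$. Let $\Lambda_s$ be the infimum of those $\Lambda$ for which some decoder finds $\supp X$ from \eqref{data} whenever $X$ is $s$-sparse and $X_{\min}>\Lambda\ep$.

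\begin{corollary}
We have $\kappa_s/\sqrt s\le\Lambda_s\le4\kappa_{2s}$. Consequently Theorem \ref{lower} holds for $\Lambda_s$ with $2\log s$ in place of $\log s$, and Theorem \ref{upper} holds for $\Lambda_s$ when $2s\le N$.
\end{corollary}

\begin{proof}
Any $s$-sparse $\tilde X$ with $\|Y-\Phi\tilde X\|_2\le\ep$ is within $2\kappa_{2s}\ep$ of $X$. If $X_{\min}>4\kappa_{2s}\ep$, thresholding $\tilde X$ at $2\kappa_{2s}\ep$ returns $\supp X$.

Conversely, let $\Lambda<\kappa_s/\sqrt s$. There is an $s$-sparse $Z$ with $\|\Phi Z\|_2\le\ep$ and $|Z_{j_0}|>\Lambda\ep$ for some $j_0$. Let $X'$ equal a very large constant on $\supp Z\setminus\{j_0\}$ and vanish elsewhere. Then $X'$ and $X'+Z$ both satisfy the amplitude condition. They have different supports, and both can produce the data $\Phi X'$.
\end{proof}

\begin{remark}
The lower bound persists for the noise $\mathrm{CN}(0,\sigma^2\mathbf I)$ used in \cite{Fa}. With $\ep=\sigma$, the data distributions of these two objects have relative entropy at most $1$. By Pinsker's inequality, every decoder fails on one of them with probability at least $1/8$.
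\end{remark}

\section{Sparse extended objects}\label{ext}

In \cite[Section 4]{Fa} an extended object is replaced by its values on pixels of size $\ell$, and the normalized data again have the form \eqref{Phi}. Theorems \ref{lower} and \ref{upper} assume nothing about the support, so they apply to this model. Since $F=\ell_R/\ell$, they locate the critical pixel size, including its constant.

\begin{corollary}
Let $d=2$, $p\ge5$, $\ell\le\ell_R$ and $C_0p\le s\le N$.
\begin{itemize}
\item[(i)] If $\ell\le e^{-\alpha}\ell_R/\sqrt p$, then for all illuminations and sensors
\[
\log\kappa_s\ge c\sqrt{s/p}\,\log\frac{\ell_R^2}{p\ell^2}-\log s,
\]
as witnessed by an object on a square block of pixels.
\item[(ii)] If $\ell\ge e^{\alpha}\ell_R/\sqrt p$ and $n\ge C(s/p)\log N$, then in the random set-up
\[
\log\kappa_s\le C\log(nN)\log(2s/p)
\]
with probability at least $1-1/N$.
\end{itemize}
\end{corollary}

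\begin{proof}
Part (i) is \eqref{low} with $i=2$. In part (ii), $p\ge e^{2\alpha}F^2\ge e^{2\alpha}F$, so $p$ is non-critical and $\Psi=0$.
\end{proof}

The scale $p^{-1/2}$ is finer than the scale $p^{-1/4}$ in \cite{Fa}, although the guarantee there has bounded amplification and a convex decoder. For densely sampled apertures, Proposition \ref{pBR} already points to $p^{-1/2}$ up to a logarithm. The corollary shows that passing $\ell_R/\sqrt p$ by a fixed factor costs an amplification exponential in the diameter of the object, measured in units of $\ell\sqrt p$, whatever the illumination.

\section{Low-rank approximation: proof of Lemma \ref{L1}}\label{s1}

\begin{proof}
Translating $x$ or $\xi$ multiplies $\chi(x\xi)$ by unimodular functions of one variable. So we may assume $|x|\le h/2$ and $|\xi|\le1/(2F)$.

If $F/b\ge100$, take the first $m=\lceil h/b\rceil-1\ge h/(2b)$ terms of the Taylor series. The error is at most
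\[
\frac1{m!}\Big(\frac{\pi h}{2F}\Big)^m\le\Big(\frac{e\pi b}F\Big)^m\le\Big(\frac bF\Big)^{m/2}.
\]

Now let $F/b<100$. It suffices to achieve an error $e^{-ch/b}$. Put
\[
\gamma=1-\sqrt{b/F}\ge c,\qquad\Delta=\sqrt{bF},\qquad R=\frac{\gamma h}{4b},\qquad J=\lfloor\gamma R\rfloor.
\]
For $C_1$ large we have $R\ge J\ge1$. With $\sinc v=\sin(\pi v)/(\pi v)$, let
\[
\phi(v)=\sinc(v)\,\big(\sinc(\gamma v/J)\big)^J.
\]
Its Fourier transform is the indicator of $[-\frac12,\frac12]$ convolved with a probability density on $[-\frac\gamma2,\frac\gamma2]$. The transform therefore equals $1$ on $\{|\zeta|\le(1-\gamma)/2\}$ and vanishes on $\{|\zeta|\ge(1+\gamma)/2\}$. Since $|\Delta\xi|\le(1-\gamma)/2$, Poisson summation gives
\[
\chi(x\xi)=\sum_{\nu\in\Z}\phi(x/\Delta-\nu)\,\chi(\nu\Delta\xi).
\]
Keep the terms with $|\nu|\le h/(2\Delta)+R$. Their number is at most
\[
h/\Delta+2R+1=h/b-2R+1<h/b.
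\]
In each omitted term the argument $v$ of $\phi$ satisfies $|v|>R$, and so $|\phi(v)|\le\pi^{-J-1}R/v^2$. The error is thus at most $2\pi^{-J}$. As $J\ge\gamma^2h/(4b)-1$, the lemma follows.
\end{proof}

\section{Interpolation bound: proof of Lemma \ref{L2}}\label{s2}

We define a class of admissible sets, show that they allow interpolation at the required cost, and then find a large admissible subset of $T$.

\subsection{Admissible sets}
Let $q=\lceil k/a_0\rceil$, and set
\[
m=\lceil1/\eta\rceil,\qquad P=\Big\lceil\frac{mF}{1-4\eta}\Big\rceil,\qquad\beta=\frac Pm,\qquad B=\{1,\dots,m\}+P\Z.
\]
The set $B$ has density $1/\beta$, and $F\le\beta\le(1+6\eta)F$. It follows that
\[
a_0/\beta^D\ge e^{-\alpha/10}p/F^D\ge1,
\]
where the last step uses \eqref{gap} if $D\ge1$ and $p\ge5$ if $D=0$.

If $D=d$, put $b=r_1=r_2=1$. If $D<d$, put
\[
b=\lfloor a_0/\beta^D\rfloor,\qquad r_1=\lceil q^{1/(D+1)}\rceil,\qquad
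r_2=\begin{cases}\lceil q^{1/(D+2)}\rceil,&D+2\le d,\\ 1,&D+1=d.\end{cases}
\]
Then $1\le b\le F$ always, and $b\ge p/(3F^D)$ when $D<d$.

A finite set $I\subset\Z$ is \emph{admissible} if it is the union of
\begin{itemize}
\item a subset of a translate of $B$,
\item at most $r_1$ integers that are congruent modulo $b$, and
\item at most $r_2$ further integers.
\end{itemize}
Every subset of the one-point space $\Z^0$ is admissible. Recursively, a finite $S\subset\Z^{d'}$ is admissible if its set of last coordinates is admissible and every slice $S_y=\{j:(j,y)\in S\}$ is admissible. Subsets of admissible sets are admissible.

\subsection{The cost of interpolation}
For a complex measure $\mu$ write $\hat\mu(x)=\int\chi(x\xi)\,d\mu(\xi)$, and let $\|\mu\|$ be its total variation. Let $I\subset\Z$ be admissible and $x\in I$. We construct $\mu$ on $[0,(1-2\eta)/F]$ with $\hat\mu(x)=1$, with $\hat\mu=0$ on $I\setminus\{x\}$, and with
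\begin{equation}\label{mass}
\log\|\mu\|\le C\big(r_1\log(2F/b)+r_2\log(2F)\big).
\end{equation}
It will be a convolution, mostly of the measures $\mu_{y,\tau}$ on $\{0,\tau\}$ given by
\[
\hat\mu_{y,\tau}(x')=\frac{\chi(\tau(x'-y))-1}{\chi(\tau(x-y))-1},\qquad
\|\mu_{y,\tau}\|\le\frac1{2\operatorname{dist}(\tau(x-y),\Z)}.
\]

The translate of $B$ consists of $m$ classes modulo $P$. For a class $y+P\Z$ not containing $x$, use $\mu_{y,1/P}$. For a class containing $x$, use $P\chi(-x\xi)\,d\xi$ on $[0,1/P]$, whose transform vanishes on the rest of that class. The convolution of these $m$ measures has total variation at most $P^m\le(2F)^C$. It is supported in $[0,m/P]\subset[0,(1-4\eta)/F]$.

Each of the other two parts of $I$ has at most $r$ points, congruent modulo $g$, where $(r,g)$ is $(r_1,b)$ or $(r_2,1)$. Let $w=\eta/F$. For each point $y\ne x$ of the part, use $\mu_{y,\tau}$ with
\[
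\tau=\min\Big\{\frac wr,\frac1{2|x-y|}\Big\},\qquad\text{so that}\qquad
\|\mu_{y,\tau}\|\le\max\Big\{1,\frac r{2w|x-y|}\Big\}.
\]
The nearest such $y$ is at distance at least $1$ from $x$. For $\nu\ge2$ the $\nu$-th nearest is at distance at least $(\nu-1)g/2\ge\nu g/4$. Since $wg\le1$, the convolution has total variation at most
\[
g\prod_{\nu=1}^r\frac{2r}{wg\nu}\le g\Big(\frac{2e}{wg}\Big)^r,
\]
and it is supported in $[0,w]$. Convolving the measures for the three parts proves \eqref{mass}.

Next we bound the right-hand side of \eqref{mass}. Let $k'=\max\{k,p\}$, so that $q\le3k'/p$.
\begin{itemize}
\item If $D<d$, then $\log(2F/b)\le\log(6F^{D+1}/p)\le C\log(F^{D+1}/p)$ by \eqref{gap}. Hence the first term is at most $C\Psi(k')$.
\item If $D+2\le d$, then $\log(F^{D+2}/p)\ge\alpha+\log F$. Hence the second term is at most $C\Psi(k')$.
\item Any term not yet covered equals $\log(2F)$, and $\log F\le\log_+(F/p)+\log p\le t(k)$.
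\end{itemize}
In all cases $\|\mu\|\le e^{Ct(k)}$.

Now let $S\subset\Z^d$ be admissible and $j\in S$. Take the product of such measures, one for each coordinate, using the successive slices through $j$. Its transform is $1$ at $j$ and $0$ on the rest of $S$. After a translation and multiplication by a unimodular constant, the product is supported in $Q_0$ and has the same two properties. Integrating $\hat z$ against it gives $|z_j|\le e^{Ct(k)}\sup_{Q_0}|\hat z|$ for $z\in\C^S$.

\subsection{Large admissible subsets}
It remains to find $q$ points of $T$ that form an admissible set. For finite $T\subset\Z^{d'}$, let $\rho(T)$ be the largest size of an admissible subset. Write $[r]^i_{d'}=r^i$ for $i\le d'$, and $[r]^i_{d'}=\infty$ for $i>d'$. We claim that for every $i\ge0$:
\begin{itemize}
\item[(a)] if $\rho(T)<[r_2]^{i+1}_{d'}$, then $\rho(T)\ge|T|/\beta^i$;
\item[(b)] if $\rho(T)<\min\{[r_2]^{i+2}_{d'},[r_1]^{i+1}_{d'}\}$, then $\rho(T)\ge|T|/(b\beta^i)$.
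\end{itemize}

We use induction on $d'$. For $d'=0$ we have $\rho(T)=|T|$. For $d'\ge1$, consider the nonempty slices $T_y$ and put $\rho_y=\rho(T_y)\ge1$. Then
\begin{equation}\label{slices}
\rho(T)\ge\sum_{y\in I}\rho_y\qquad\text{for every admissible set $I$ of slice indices.}
\end{equation}
In particular $\rho_y\le\rho(T)$, so each slice inherits the hypothesis of (a) or (b). By averaging, in any family of slices some translate of $B$ carries at least a fraction $1/\beta$ of $\sum\rho_y$. Likewise some class modulo $b$ carries at least a fraction $1/b$.

For (a), divide the slices into two families.
\begin{enumerate}
\item Those with $\rho_y\ge[r_2]^i_{d'-1}$. There are fewer than $r_2$ of them, by \eqref{slices} and the hypothesis. Each has $\rho_y\ge|T_y|/\beta^i$ by (a). Keep them all.
\item The rest, which can occur only if $i\ge1$. Each has $\rho_y\ge|T_y|/\beta^{i-1}$ by (a) with $i-1$. Keep those in the best translate of $B$.
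\end{enumerate}
The indices kept form an admissible set, and \eqref{slices} gives (a).

For (b), divide the slices into three families.
\begin{enumerate}
\item Those with $\rho_y\ge[r_2]^{i+1}_{d'-1}$. There are fewer than $r_2$ of them, and each has $\rho_y\ge|T_y|/(b\beta^i)$ by (b). Keep them all.
\item The others with $\rho_y\ge[r_1]^i_{d'-1}$. Each class modulo $b$ contains fewer than $r_1$ of them, again by \eqref{slices} and the hypothesis. Each has $\rho_y\ge|T_y|/\beta^i$ by (a). Keep those in the best class.
\item The rest, which can occur only if $i\ge1$. Each has $\rho_y\ge|T_y|/(b\beta^{i-1})$ by (b) with $i-1$. Keep those in the best translate of $B$.
\end{enumerate}
Once more the indices kept form an admissible set, and \eqref{slices} gives (b).

Finally, return to $T\subset\cL$ with $|T|=k$. If $D<d$, apply (b) with $i=D$. The minimum in its hypothesis is at least $q$, and $b\beta^D\le a_0$. So $\rho(T)\ge q$ whether or not the hypothesis holds. If $D=d$, then (a) with $i=d$ gives $\rho(T)\ge k/\beta^d\ge k/a_0$. This proves Lemma \ref{L2}. \qed

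\section{Singular value bound: proof of Lemma \ref{L3}}\label{s3}

\begin{proof}
Fix $S\subset\cL$ with $1\le|S|=q\le q_*:=\lceil s/a_0\rceil$. Let $K\ge1$ be the least constant such that $\|z\|_\infty\le K\sup_{Q_0}|\hat z|$ on $\C^S$. Put
\[
\tau=\frac1{2Kq^{3/2}},\qquad J=\lceil4/\eta\rceil,\qquad c_0=\frac{\eta^d}{2J}.
\]

We first show that for every subspace $V\subset\C^S$ of dimension $v\ge\eta q$, the set
\[
\Omega_V=\{\xi\in Q:\ |\hat z(\xi)|>\tau\|z\|_2\text{ for some }z\in V\}
\]
has measure at least $c_0|Q|$. Choose $\zeta_1,\dots,\zeta_v\in Q_0$ maximizing the modulus of the evaluation determinant of a basis of $V$. By Cramer's rule there are $z_1,\dots,z_v\in V$ with
\[
\hat z_{\nu'}(\zeta_\nu)=\delta_{\nu\nu'},\qquad\sup_{Q_0}|\hat z_\nu|\le1.
\]
Hence $\|z_\nu\|_2\le K\sqrt q$, and $|\hat z_\nu|\le1/(2q)$ on $Q\setminus\Omega_V$.

Suppose that $|\Omega_V|<c_0|Q|$. Draw $\omega_1,\dots,\omega_J$ independently and uniformly from $[0,\eta/F]^d$. For $i\ne i'$, the point $\zeta_\nu+\omega_i-\omega_{i'}$ lies in $Q$ and has density at most $1/(\eta^d|Q|)$. Call the pair $(\nu,i)$ \emph{clean} if this point avoids $\Omega_V$ for all $i'\ne i$. Each pair is clean with probability at least $1/2$. So some choice of the shifts produces at least $Jv/2\ge q+1$ clean pairs.

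Index a square matrix by $q+1$ clean pairs, with the entry
\[
\hat z_{\nu'}(\zeta_\nu+\omega_i-\omega_{i'})
\]
in row $(\nu,i)$ and column $(\nu',i')$. Its diagonal entries equal $1$ and its other entries have modulus at most $1/(2q)$, so it is invertible. On the other hand, its columns are samples of the functions $\hat z_{\nu'}(\cdot-\omega_{i'})$ at common points. These functions lie in the $q$-dimensional span of $\{\chi(j\cdot\xi):j\in S\}$. This contradiction shows that $|\Omega_V|\ge c_0|Q|$.

Now reveal the sensors one at a time. Accept the row $(\chi(j\cdot\xi_l))_{j\in S}$ if its distance from the span of the rows already accepted exceeds $\tau$. This means that $\xi_l\in\Omega_V$, where $V$ is the common kernel of those rows. As long as fewer than $q'=\lceil(1-\eta)q\rceil$ rows have been accepted, $\dim V\ge\eta q$, so the conditional probability of acceptance is at least $c_0$. Since $c_0n\ge2q$, the Chernoff bound shows that $q'$ rows are accepted except with probability $e^{-c_0n/8}$.

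The resulting $q'\times q$ matrix has singular values at most $q$, and their product is at least $\tau^{q'}$. Let $q''=\lceil(1-2\eta)q\rceil$. Its $q''$-th singular value, raised to the power $q'-q''+1>\eta q$, is then at least $(\tau/q)^q$. Consequently
\begin{equation}\label{sv}
\sigma_{q''}(G_S)\ge n^{-1/2}(\tau/q)^{1/\eta}.
\end{equation}

There are at most $N^{q_*}$ sets $S$, and $q_*\le3s/p$. By the assumption on $n$, inequality \eqref{sv} holds for all of them with probability at least $1-1/(3N)$.

Given $T$ with $|T|=k\le s$, take the subset $S$ from Lemma \ref{L2}. Then $K\le e^{Ct(k)}$, and $q''\ge\lceil k/a\rceil$ because $(1-2\eta)/a_0\ge1/a$. Adding columns does not decrease singular values, so \eqref{hall} follows.
\end{proof}

\section{Small-ball bound: proof of Lemma \ref{L4}}\label{s4}

\begin{proof}
Let $g_j$ be the columns of $G$, let $T=\supp y$, and let $\zeta\sim\mathrm{CN}(0,\mathbf I_n)$. For $v\in\C^n$ we have $e^{-\|v\|_2^2}=\E\exp(2\ii\operatorname{Re}\langle v,\zeta\rangle)$. Averaging over the phases first gives
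\begin{equation}\label{bessel}
H(y)=\E\prod_{j\in T}J_0\big(2|y_j||\langle g_j,\zeta\rangle|\big),
\end{equation}
where $J_0$ is the Bessel function. Recall that $J_0(x)=1-x^2/4+O(x^4)$ near $0$, that $|J_0(x)|<1$ for $x>0$, and that $|J_0(x)|\le Cx^{-1/2}$. Together these imply
\[
|J_0(2x)|\le(1+c_1x^2)^{-1/4}
\]
for an absolute constant $c_1>0$.

Keep only the factor in \eqref{bessel} with the largest $|y_j|$. Since $\|g_j\|_2=1$, the moment $\E|\langle g_j,\zeta\rangle|^{-1/2}$ is a finite absolute constant. This proves the second bound of the lemma.

For the first bound, let $W_j$ be independent Gamma variables with shape $1/4$ and scale $1$, so that $\E e^{-xW_j}=(1+x)^{-1/4}$. Put $w_j=c_1W_j|y_j|^2$ and $\Sigma=\sum_{j\in T}w_jg_jg_j^*$. Integrating out $\zeta$, we obtain
\begin{equation}\label{det}
H(y)\le\E\exp(-\zeta^*\Sigma\zeta)=\E\det(\mathbf I+\Sigma)^{-1}.
\end{equation}

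Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma$, and let $w_{(1)}\ge\dots\ge w_{(k)}$ be the ordered weights. Apply \eqref{hall} to the indices of the $i$ largest weights. This gives
\[
\lambda_{\lceil i/a\rceil}\ge\theta w_{(i)},\qquad\theta=e^{-Ct(k)}.
\]
By monotonicity, $\lambda_{\lceil x/a\rceil}\ge\theta w_{(\lceil x\rceil)}$ for all real $x\in(0,k]$. Therefore
\[
a\log\det(\mathbf I+\Sigma)\ge\int_0^k\log\big(1+\lambda_{\lceil x/a\rceil}\big)\,dx\ge\sum_{j\in T}\log(\theta w_j).
\]
Inserting this in \eqref{det} yields
\[
H(y)\le\prod_{j\in T}(c_1\theta|y_j|^2)^{-1/a}\,\E W_j^{-1/a}.
\]
Since $p\ge5$, we have $a\ge9/2$. Jensen's inequality then gives
\[
\E W_j^{-1/a}\le\big(\E W_j^{-2/9}\big)^{9/(2a)}=C^{1/a},
\]
where the moment is finite because $2/9<1/4$. This proves the first bound.
\end{proof}

\section{Conclusion}\label{concl}

We have bounded from below the noise amplification of every system with $p$ illuminations and a limited aperture, for complex objects on a grid. For non-critical $p\ge5$, the random set-up of \cite{Fa} attains this bound up to a constant factor in the exponent and the logarithmic term in \eqref{up}. In the plane, the growth in the number of objects is exponential below $p=F$ and stretched exponential between $F$ and $F^2$. Above $F^2$ the amplification is at most quasi-polynomial in $nN$. The middle regime distinguishes random illumination from Cartesian schemes.

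Several questions remain. We have not treated the critical windows around $p=F^i$, nor the upper bound for $p\le4$. The logarithmic term in \eqref{up} may not be optimal. For real amplitudes the upper bound still holds, but the thresholds may be lower. Finally, our decoder searches over supports, and we do not know whether an efficient one achieves the stretched exponential bound.

\end{document}
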